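\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}

\begin{document}

\title{A note on the dimension needed for solving an MDP\\ by value iteration on a subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far value iteration can be reduced while remaining exact on $K$ given features. With $A$ actions, discount factor $\alpha$ and bounded lookahead, the worst-case number of coordinates to be kept grows as a power of $K$, and the optimal exponent is $\max\{1,\log A/\log(1/\alpha^2)\}$. For orthogonal projections there is a sharp threshold at $\alpha=1/\sqrt A$. Below it, every subspace can be enlarged by a logarithmic factor so that the iteration converges. Above it, one may need a quarter of the dimension of the whole space.
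\end{abstract}

\section{Introduction}
The article \cite{Liu} proposes to solve an MDP with $N$ states by projecting every step of value iteration on a subspace of small dimension $K$, which is built from the transition probabilities. It proves convergence for $\alpha<1/\sqrt N$, and the note \cite{Maran} claims convergence for all $\alpha<1$.

That claim rests on the identity $\rho(U^TPU)=\rho(P)$ between spectral radii, which fails when $U$ is not square. In the classical example of \cite{TVR},
$$P=\begin{pmatrix}0&1\\0&1\end{pmatrix},\qquad U=\frac1{\sqrt5}\begin{pmatrix}1\\2\end{pmatrix},\qquad U^TPU=\frac65 .$$
One may still hope to repair the method for realistic discount factors, by adding some basis vectors or by changing the way in which they are fitted. Here we find the cost of such a repair for the problem that motivates both papers, that of computing the optimal value function. If there are $A$ actions, it is governed by
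$$\theta:=\frac{\log A}{2\log(1/\alpha)} .$$

\begin{itemize}
\item A value iteration that is exact on $K$ given features has to keep about $K^\theta$ coordinates in the worst case. This holds for any added features, any regression weights, any nonlinear fitting rule and any fixed amount of lookahead, even if the optimal value function lies in the span of the features (Theorem \ref{lower}).
\item For every MDP and every $\varepsilon>0$, it is enough to keep $O(K^{\max\{1,\theta\}+\varepsilon})$ states, with a lookahead that depends on neither $K$ nor $N$. The limiting error, in a weighted norm, is at most $33$ times the best uniform approximation error (Theorem \ref{upper}).
\item For the orthogonal projections of \cite{Liu,Maran}, a logarithmic enlargement is always possible if $\alpha<1/\sqrt A$, and is not if $\alpha>1/\sqrt A$ (Theorem \ref{threshold}).
\item Even for one policy, a subspace that works for all $\alpha<1$ at once, as in the statement of \cite{Maran}, may need dimension of order $\min\{N,K\sqrt N\}$ (Theorem \ref{single}).
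\end{itemize}
For instance, with two actions we have $\theta\approx 6.8$ at $\alpha=0.95$ and $\theta\approx34.5$ at $\alpha=0.99$. All lower bounds concern the worst case over the given features.

Earlier guarantees restrict the approximator to averagers \cite{Gordon}, or need a small inherent Bellman error \cite{MS}, or treat one policy, by choosing special subspaces \cite{GB} or occupancy weights \cite{LK}. Lookahead is known to restore stability once it compensates for the sup norm of the fitting operator \cite{Win}, which is at most $\sqrt K$ for an optimal design \cite{LSW}. That argument needs a depth growing with $K$.

On the negative side, the query lower bound of \cite{Du} uses misspecified features, that of \cite{WAS} uses exponentially many actions, and the computational bound of \cite{Kane} is conditional. Ours is unconditional and holds with two actions and exact features, but it is about value iteration rather than all algorithms. Some such restriction is needed: with a fixed number of actions, an adaptive planner can use a number of queries polynomial in $K$ and the horizon \cite{Tensor}.

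\section{Widths and sampling}

We need two results from the geometry of normed spaces. For a measure $\mu$ on a finite set, we write $\mu f:=\sum_\omega\mu(\omega)f(\omega)$ and $\|f\|_{p,\mu}^p:=\mu|f|^p$. The letters $C,c_0$ stand for positive constants that may change from line to line.

The first result is the bound on the Kolmogorov widths of the Euclidean ball, due to Kashin \cite{Kashin} and, in this form, to Garnaev and Gluskin \cite{GG}.

\begin{prop}\label{kashin}
There is an absolute constant $C$ such that, for all $m\ge1$ and $\delta\in(0,1)$, some subspace of $\R^m$ of dimension at most $C\delta^{-2}\log(2m)$ contains, for every $x\in\R^m$, a vector $v$ with $\|x-v\|_\infty\le\delta\|x\|_2$.
\end{prop}

The second is sampling by Lewis weights \cite{BLM,CP}. We do not need the best power of the logarithm.

\begin{prop}\label{lewis}
Let $p\ge2$, let $\mu$ be a measure on a finite set $\Omega$, and let $X\subseteq\R^\Omega$ be a subspace of dimension at most $k$. There are a probability $q$ on $\Omega$ and an integer $d$, with $k^{p/2}\le d\le C_pk^{p/2}\log^3(2k)$, such that
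$$\mu(\omega)|x(\omega)|^p\le k^{p/2}q(\omega)\|x\|_{p,\mu}^p\qquad(x\in X,\ \omega\in\Omega),$$
and such that independent samples $\omega_1,\dots,\omega_d$ from $q$ satisfy, with probability at least $3/4$,
\begin{equation}\label{good}
\frac12\|x\|_{p,\mu}^p\le\frac1d\sum_{i=1}^d\frac{\mu(\omega_i)}{q(\omega_i)}|x(\omega_i)|^p\le2\|x\|_{p,\mu}^p\qquad\text{for all }x\in X .
\end{equation}
\end{prop}

From this we derive a version that also controls the successors of the sampled states.

\begin{prop}\label{core}
Let $p\ge2$, let $\nu$ be a probability and $M$ a stochastic matrix on a finite set $S$, and let $\U\subseteq\R^S$ have dimension at most $K$. There is a measure $\xi$ of mass at most $5$, supported on at most $C_pK^{p/2}\log^3(2K)$ states, such that
$$\xi|u|^p\ge\tfrac38\,\nu|u|^p,\qquad \xi M|u|^p\le5\,\nu M|u|^p\qquad(u\in\U).$$
\end{prop}
\begin{proof}
Apply Proposition \ref{lewis} to $\mu(s,s'):=\nu(s)M(s,s')$ and to the space $X$ of the functions $u(s)+u'(s')+b$, with $u,u'\in\U$ and $b\in\R$. Write $\omega_i=(s_i,s_i')$. Fix values of $s_1,\dots,s_d$ for which \eqref{good} has conditional probability at least $3/4$.

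Take $x\in X$ with $\|x\|_{p,\mu}=1$. Call $Y$ the middle term of \eqref{good} and $m$ its conditional mean. Then $m\ge\frac34\cdot\frac12$. Moreover, $Y$ is a sum of conditionally independent variables in $[0,1]$, so its conditional variance is at most $m$. If $m>5$, Chebyshev's inequality gives
$$\Pr(Y\le2\mid s_1,\dots,s_d)\le \frac{m}{(m-2)^2}<\frac34,$$
a contradiction. Hence $3/8\le m\le5$. Finally, if $q_1$ is the first marginal of $q$,
$$m=\sum_{s,s'}\xi(s)M(s,s')|x(s,s')|^p,\qquad\text{where}\quad\xi:=\frac1d\sum_{i=1}^d\frac{\nu(s_i)}{q_1(s_i)}\,\delta_{s_i}.$$
This sum vanishes when $\|x\|_{p,\mu}=0$. The three claims follow by homogeneity, taking $x=1$, $x=u(s)$ and $x=u(s')$.
\end{proof}

\section{Result on the reduced value iteration algorithm}

Our notation is the following.
\begin{itemize}
\item An MDP is given by a set $S$ of $N$ states and by stochastic matrices $P_1,\dots,P_A$, with $A\ge2$. We put $\bar P:=\frac1A\sum_aP_a$. The discount factor is $\alpha\in(0,1)$.
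\item For real costs $c(s,a)$, the Bellman operator is
$$(TV)(s):=\min_a\{c(s,a)+\alpha(P_aV)(s)\},$$
and $V^*$ is its unique fixed point.
\item $\U\subseteq\R^S$ is the span of the given features.
\end{itemize}

\begin{defin}
A \emph{scheme} for $\U$ of size $d$ and depth $t$ consists of a linear map $R:\R^S\to\R^d$ and an arbitrary map $G:\R^d\to\R^S$ such that $G(Ru)=u$ for all $u\in\U$. Its iterates are
$$\begin{cases}V^{(0)}=0\\ V^{(k+1)}=G\big(R\,T^tV^{(k)}\big).\end{cases}$$
The maps may depend on $\U$, $\alpha$ and the transitions, but not on the costs. The scheme is \emph{correct} if $V^{(k)}\to V^*$ for all costs such that $V^*\in\U$.
\end{defin}

Orthogonal projection is the case $t=1$, $R=U^T$, $G=U$, where the columns of $U$ are an orthonormal basis of any $\W\supseteq\U$. Weighted least squares, oblique projections and regression with other losses on a sample of states are also schemes.

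\begin{thm}\label{lower}
For all $A\ge2$, $\alpha\in(0,1)$ and $n,t\ge1$, there are a deterministic MDP with $A^n\le N\le(t+1)A^n$ and a subspace $\U$ with
$$\dim\U\le C\,(n+t)\,n^3\,\alpha^{-2(n+t)}\log A,$$
where $C$ is absolute, such that the following holds for every scheme of depth $t$ and size $d\le A^n/2$.
\begin{enumerate}
\item[(a)] For some costs $V^*\in\U\setminus\{0\}$, but $V^{(k)}=0$ for all $k$.
\item[(b)] If $t=1$, for some costs the iterates are $0,x,0,x,\dots$ with $x\ne0$.
\end{enumerate}
\end{thm}

The MDP is a tree whose ends lead back to the root. By Proposition \ref{kashin}, a small scheme cannot distinguish some uniformly small vector from a feature with a tall peak, and the actions carry that peak to the root. A similar tension between norm and rank appears in Banach space theory \cite{FJS}, and trees with almost orthogonal features are used in \cite{Du}. The point here is to absorb every approximation error in the choice between actions, so that no misspecification remains.

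\begin{proof}
Put $\eta:=\alpha^{n+t}/5$ and $\delta:=\eta/(4n)$.

\emph{Step 1: the MDP.} For $0\le j\le n$, layer $j$ consists of the words of length $j$ over $\{1,\dots,A\}$. The empty word is the root $o$, and the words of length $n$ are the leaves. From a word $w$ that is not a leaf, action $a$ leads to the child $wa$. Every leaf $g$ starts a path $g=g_1,g_2,\dots,g_t$, which is followed under all actions, with $g_i$ in layer $n+i-1$. From $g_t$, action $1$ leads to $o$ and the other actions lead to an absorbing state $\partial$. We write $s_a$ for the successor of $s$ under $a$.

Define $h$ on words by $h(o)=0$, $h(w1)=h(w)+\delta$, and $h(wa)=h(w)-\delta$ for $a\ne1$. For $j\le n$, Proposition \ref{kashin} gives a space of functions on layer $j$, of dimension at most $C\delta^{-2}n\log A$, which approximates every vector of Euclidean norm at most $2$ within $\delta/2$ in sup norm. Add to it the constants and the restriction of $h$, and call the result $\U_j$. For $j>n$, let $\U_j$ be a copy of $\U_n$. The space $\U:=\bigoplus_j\U_j$, whose elements vanish at $\partial$, has the stated dimension.

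\emph{Step 2: a peak that the scheme does not see.} For a function $r$ on the leaves, define $Lr\in\R^S$ by $(Lr)(g_i)=\alpha^{t-i}r(g)$, and by zero at all other states. The kernel of $RL$ has dimension at least $A^n/2$. Hence the orthogonal projector on it has a diagonal entry at least $1/2$. Normalizing the corresponding column, we get
$$RLr=0,\qquad\|r\|_2=1,\qquad\|r\|_\infty\ge1/\sqrt2 .$$

\emph{Step 3: carrying the peak to the root.} For a word $w$, consider the leaves below it where $|r|$ is largest, take the lexicographically first, and let $m(w)$ be the value of $r$ there. We construct a function $v$ on words, whose restriction to each layer $j$ is in $\U_j$, such that
\begin{equation}\label{v1}
\min_av(wa)\le v(w)\le\max_av(wa)\qquad\text{if $w$ is not a leaf},
\end{equation}
\begin{equation}\label{v2}
v(o)=m(o),\qquad|v(g)-r(g)|\le\eta\quad\text{for every leaf }g.
\end{equation}

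Call $w$ heavy if $|m(w)|>2n\delta$, and light otherwise. The root is heavy, and the children of a light word are light. If $w$ is heavy and not a leaf, let $w^*$ be its child towards the leaf that defines $m(w)$, so that $m(w^*)=m(w)$. Define $b$ on heavy words by $b(o)=0$ and
$$b(w^*)=b(w)+\delta\operatorname{sgn}m(w),\qquad b(w')=b(w)-\delta\operatorname{sgn}m(w),$$
where $w'$ is any other heavy child of $w$. On layer $j$ we have $|b|,|h|\le j\delta$. Put $f:=m+b$ on heavy words and $f:=h$ on light words.

Every $w$ that is not a leaf has a child where $f\ge f(w)+\delta$ and a child where $f\le f(w)-\delta$. For light $w$ this follows from the definition of $h$. Let $w$ be heavy with $m(w)>0$, the other sign being symmetric. Then $f(w^*)=f(w)+\delta$. Take any other child $w'$. If it is heavy, then
$$f(w')\le m(w)+b(w)-\delta=f(w)-\delta .$$
If it is light, then $f(w')\le n\delta\le f(w)-\delta$, because $f(w)\ge2n\delta-(n-1)\delta$.

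The function $f-h$ vanishes on light words, and $|f-h|\le2|m|$ on heavy words. Different words of one layer take their value of $m$ from different leaves. So $f-h$ has Euclidean norm at most $2$ on each layer, and there is $v$, with restrictions in the spaces $\U_j$, such that $\|v-f\|_\infty\le\delta/2$. We can take $v(o)=f(o)$, since $\U_0$ contains the constants. The previous paragraph gives \eqref{v1}. On the leaves $|f-r|\le3n\delta$, which gives \eqref{v2}. We extend $v$ along the paths by $v(g_i):=v(g)$.

\emph{Step 4: closing the loop.} Fix $\sigma\in\{1,-1\}$ and put $\lambda:=\sigma\alpha$. Replacing $r$ by $-r$ before Step 3 if necessary, we can assume that $\lambda^{n+t}m(o)>0$. Then
\begin{equation}\label{root}
\lambda^{n+t}\big(v(o)+\eta\big)\ge\alpha^{n+t}\Big(\frac1{\sqrt2}-\frac15\Big)\ge2\eta .
\end{equation}
Let $\hat r\in\R^S$ equal $r(g)$ at each $g_t$, and zero elsewhere. Define
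$$x:=\lambda^{n+t-1-j}(v+\eta)\ \text{ on layer }j,\qquad x(\partial):=0,\qquad y:=\sigma(x-\hat r).$$
Then $x\in\U$, and $x(o)\neq0$ by \eqref{root}. We claim that
\begin{equation}\label{hull}
\min_a\alpha x(s_a)\le y(s)\le\max_a\alpha x(s_a)\qquad\text{for all }s\in S.
\end{equation}
At $\partial$ all three terms vanish. If $s$ is in a layer $j<n+t-1$, then $y(s)$ and $\alpha x(s_a)$ are obtained from $v(s)+\eta$ and $v(s_a)+\eta$ by multiplying by the same number $\alpha\lambda^{n+t-2-j}$. So \eqref{hull} follows from \eqref{v1} in the tree, and is an equality along the paths. At $g_t$, it says that $v(g)-r(g)+\eta$ lies between $0$ and $\lambda^{n+t}(v(o)+\eta)$. This holds by \eqref{v2} and \eqref{root}.

\emph{Step 5: the costs.} For $z\in\R^S$, put
$$c(s,a):=z(s)+\max\{0,\ y(s)-\alpha x(s_a)\}.$$
The upper inequality in \eqref{hull} gives $T0=z$. Since $c(s,a)+\alpha x(s_a)=z(s)+\max\{\alpha x(s_a),y(s)\}$, the lower one gives $Tx=z+y$.

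For (a), take $\sigma=1$ and $z=\hat r$. Then $Tx=x$, so that $V^*=x$, and $T0=\hat r$. The costs vanish at the states $g_j$ with $j<t$. By induction on $i\le t$, the function $T^i0$ equals $\alpha^{t-j}r(g)$ at the states $g_j$ with $j>t-i$, and vanishes elsewhere. Indeed, for $i<t$ this function vanishes on all words and at $\partial$, so its image under $T$ agrees with $T0$ except at the states $g_j$ with $j<t$. Hence $T^t0=Lr$ and
$$V^{(1)}=G(RLr)=G(R0)=0 .$$

For (b), take $\sigma=-1$ and $z=x$. Then $T0=x$ and $Tx=\hat r=Lr$. Therefore $V^{(1)}=G(Rx)=x$ and $V^{(2)}=G(RLr)=0$.
\end{proof}

For example, take $A=2$, $t=1$, $\alpha\ge1/2$ and $n=\lfloor1/(1-\alpha)\rfloor$. Then $O(n^4)$ features force a size larger than $2^{n-1}$.

We now turn to the converse, which replaces the square loss by a power $p>2\theta$. The occupancy measure below is the one used for a single policy and $p=2$ in \cite{LK}. Regression with the $p$-th power loss is also studied in \cite{MS}.

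\begin{thm}\label{upper}
Let $p\ge2$ and $p>2\theta$, so that $\beta:=\sqrt{A\alpha^p}<1$, and let $t$ satisfy $14\beta^t\le4^{-p}$. Given any MDP and any positive probability $\nu_0$ on $S$, put
$$\nu:=(1-\beta)\sum_{j\ge0}\beta^j\nu_0\bar P^j .$$
For every $\U$ of dimension at most $K$, there is a measure $\xi$ on at most $C_pK^{p/2}\log^3(2K)$ states such that, for all costs, the iterates
$$V^{(0)}=0,\qquad V^{(k+1)}=\operatorname*{argmin}_{u\in\U}\|u-T^tV^{(k)}\|_{p,\xi}$$
satisfy
$$\|V^{(k)}-V^*\|_{p,\nu}\le2^{3-k}\|V^*\|_\infty+33\min_{u\in\U}\|u-V^*\|_\infty .$$
In particular, they form a correct scheme of depth $t$.
\end{thm}
\begin{proof}
For $f,g\in\R^S$, Jensen's inequality gives, at every state,
\begin{equation}\label{jensen}
|Tf-Tg|^p\le\alpha^p\max_aP_a|f-g|^p\le\beta^2\bar P|f-g|^p .
\end{equation}
By the definition of $\nu$, we also have $\nu\bar P\le\nu/\beta$.

Let $\xi$ be given by Proposition \ref{core} with $M=\bar P^t$, and write $\|\cdot\|$ for $\|\cdot\|_{p,\xi}$. Since $\nu$ is positive, this is a strictly convex norm on $\U$. So the minimizer is unique and we have a scheme, in which $R$ is the restriction to the support of $\xi$. For $u,u'\in\U$, iterating \eqref{jensen} gives
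$$\|T^tu-T^tu'\|^p\le\beta^{2t}\,\xi\bar P^t|u-u'|^p\le5\beta^t\,\nu|u-u'|^p\le\tfrac{40}3\beta^t\|u-u'\|^p .$$
Thus $\|T^tu-T^tu'\|\le\frac14\|u-u'\|$.

Let $u^*\in\U$ attain $e:=\min_u\|u-V^*\|_\infty$. Then $\|u^*\|_\infty\le2\|V^*\|_\infty$ and $\|T^tu^*-u^*\|_\infty\le2e$. Since $V^{(k+1)}$ is at least as close to $T^tV^{(k)}$ as $u^*$ is,
$$\|V^{(k+1)}-u^*\|\le2\|T^tV^{(k)}-u^*\|\le\tfrac12\|V^{(k)}-u^*\|+4\cdot5^{1/p}e .$$
It follows that
$$\|V^{(k)}-u^*\|_{p,\nu}\le(8/3)^{1/p}\|V^{(k)}-u^*\|\le(40/3)^{1/p}\big(2^{1-k}\|V^*\|_\infty+8e\big).$$
We conclude by using $(40/3)^{1/p}\le4$ and $\|u^*-V^*\|_{p,\nu}\le e$.
\end{proof}

\begin{cor}\label{exponent}
Fix $A$ and $\alpha$. Let $d_t(K)$ be the least $d$, possibly infinite, such that every subspace of dimension at most $K$, in every MDP with $A$ actions, has a correct scheme of depth $t$ and size at most $d$. Then
$$\inf_t\liminf_{K\to\infty}\frac{\log d_t(K)}{\log K}=\inf_t\limsup_{K\to\infty}\frac{\log d_t(K)}{\log K}=\max\{1,\theta\}.$$
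\end{cor}
\begin{proof}
The map $R$ is injective on $\U$, so $d_t(K)\ge K$. For fixed $t$ and large $K$, choose the largest $n$ for which the bound on $\dim\U$ in Theorem \ref{lower} is at most $K$. Since $A^n=(\alpha^{-2n})^\theta$, part (a) gives $d_t(K)\ge c_0(K/\log^4K)^\theta$, with $c_0$ depending on $A,\alpha,t$. For the upper bound, let $p$ decrease to $2\max\{1,\theta\}$ in Theorem \ref{upper}.
\end{proof}

The size counts the coordinates of the Bellman update that are kept. We make no claim on the work needed to find $\xi$, or to evaluate $T^t$ at one state.

\section{Result on orthogonal projections}

Let us go back to the algorithm of \cite{Liu,Maran}, with the minimum over actions. Given $\W\supseteq\U$, with Euclidean orthogonal projector $\Pi_\W$, it reads
\begin{equation}\label{proj}
V^{(0)}=0,\qquad V^{(k+1)}=\Pi_\W TV^{(k)} .
\end{equation}
The condition $A\alpha^2<1$ is related to the sufficient condition for linear Q-learning in \cite{MMR}, specialized to uniformly chosen actions. The next theorem shows that it marks the exact boundary for repairing \eqref{proj} by a small enlargement.

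\begin{thm}\label{threshold}
The following hold with $C$ depending only on $A$ and $\alpha$.
\begin{enumerate}
\item[(a)] Let $\alpha<1/\sqrt A$. In every MDP, every $\U$ is contained in a subspace $\W$ with $\dim\W\le C\log(2N)\dim\U$ on which \eqref{proj} converges geometrically for all costs. The limit is $V^*$ whenever $V^*\in\U$.
\item[(b)] Let $\alpha>1/\sqrt A$, so that $\theta>1$. For infinitely many $N$, there are an MDP and a subspace $\U$ with $\dim\U\le CN^{1/\theta}\log^4N$ such that, on every $\W\supseteq\U$ with $\dim\W\le N/4$, the iteration \eqref{proj} fails to converge for some costs.
\end{enumerate}
\end{thm}
\begin{proof}
Part (b) is Theorem \ref{lower}(b). For (a), define $\beta$ and $\nu$ as in Theorem \ref{upper}, with $p=2$ and $\nu_0$ uniform. Then $(1-\beta)/N\le\nu\le1$. Round each value of $\nu$ up to an integer power of $\sqrt\beta$. The result $\nu'$ takes at most $C\log(2N)$ values, and by \eqref{jensen}
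$$\|Tf-Tg\|_{2,\nu'}^2\le\beta^{-1/2}\|Tf-Tg\|_{2,\nu}^2\le\beta^{1/2}\|f-g\|_{2,\nu'}^2 .$$
Let $\W$ be spanned by the functions $u\mathbf 1_B$, where $u\in\U$ and $B$ is a level set of $\nu'$. The projector $\Pi_\W$ acts separately on each level set, so it is also orthogonal for $\nu'$. Hence $\Pi_\W T$ is a contraction for $\|\cdot\|_{2,\nu'}$. It fixes $V^*$ if $V^*\in\U$.
\end{proof}

Above the threshold, the scheme of Theorem \ref{upper} is nonlinear and has depth larger than one. For deterministic MDPs both features can be avoided at the cost of one more power of $K$, by storing the lookahead trees of an optimal design, in the spirit of \cite{Win,LSW}.

\begin{prop}
In a deterministic MDP, every $\U$ of dimension $K$ has a correct scheme of depth one and size at most $CK(4K)^\theta\log^3(2K)$, with $C$ absolute, in which $G$ is linear and the iterates converge for all costs.
\end{prop}
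\begin{proof}
By the Kiefer--Wolfowitz theorem \cite{KW}, some probability $\mu$ on $S$ satisfies $\|u\|_\infty\le\sqrt K\|u\|_{2,\mu}$ for all $u\in\U$. Apply Proposition \ref{lewis}, with $p=2$, to the span of $\U$ and the constants. We get a weighted set $D_0$ of at most $CK\log^3(2K)$ states, whose least-squares fit $F:\R^{D_0}\to\U$ has sup norm at most $2\sqrt K$.

Let $m\ge0$ be minimal with $2\sqrt K\alpha^{m+1}<1$, and choose $\gamma\in(\alpha,1)$ with $2\sqrt K\gamma^{m+1}\le1$. Let $j(s)$ be the least number of steps from $D_0$ to $s$, and $D:=\{s:j(s)\le m\}$. Then $|D|\le2A^m|D_0|\le2(4K)^\theta|D_0|$.

Let $R$ be the restriction to $D$. Let $Gz$ equal $z$ on $D$ and $F(z|_{D_0})$ elsewhere, and put $\|z\|:=\max_{s\in D}\gamma^{j(s)}|z(s)|$. For $s\in D$ we have $|(Gz)(s_a)|\le\gamma^{-j(s)-1}\|z\|$, since either $s_a\in D$ and $j(s_a)\le j(s)+1$, or $s_a\notin D$ and $j(s)=m$. Hence $RTG$ is a contraction with modulus $\alpha/\gamma$. It fixes $RV^*$ if $V^*\in\U$.
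\end{proof}

We do not know whether a size polynomial in $K$ always suffices for the unweighted iteration \eqref{proj} when $\alpha\ge1/\sqrt A$.

\section{Result on a single policy}

The statement of \cite{Maran} concerns one policy, so that $TV=c+\alpha PV$, and one subspace for all $\alpha<1$. The increments of \eqref{proj} are then $(\alpha\Pi_\W P)^k\Pi_\W c$. Therefore convergence for all $c$ and all $\alpha<1$ is equivalent to $\rho(\Pi_\W P)\le1$. This cannot be obtained by a small enlargement either.

\begin{thm}\label{single}
There is an absolute constant $c_0>0$ with the following property. For all large $N$ and all $K\ge2$, there are an $N\times N$ stochastic matrix $P$ and a subspace $\U$ of dimension at most $K$ such that
$$\W\supseteq\U,\quad\rho(\Pi_\W P)\le1\qquad\Longrightarrow\qquad\dim\W\ge c_0\min\{N,K\sqrt N\}.$$
\end{thm}

In this section subspaces are complexified, norms are Euclidean, and $Q:=I-\Pi_\W$. The proof uses a local fact about eigenvalues near the unit circle: a stable subspace that contains the midpoint of a right eigenvector and a nearby left eigenvector must almost contain both.

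\begin{prop}\label{local}
Let $\lambda$ be a simple eigenvalue of an orthogonal matrix $P_0$. There are $\varepsilon,C>0$, depending only on $P_0$, with the following property. Let $\|P-P_0\|\le\varepsilon$, and suppose that the eigenvalue $\lambda'$ of $P$ near $\lambda$ has modulus $1-\sigma\le1$. Let $x,y$ be right and left eigenvectors for it, with $y^*x=1$ and $\|x\|,\|y\|\le2$. If $\rho(\Pi_\W P)\le1$ and $\|Qx\|\le\varepsilon$, then
$$\|Qx\|\le C\big(\|Q(x+y)\|+\sqrt\sigma\big).$$
\end{prop}
\begin{proof}
We can assume $Qx\ne0$. For small $z\neq0$, put $\zeta:=(1-z)/\lambda'$ and write
$$(I-\zeta P)^{-1}=\Big(\frac1z-\frac12\Big)xy^*+F(z).$$
As the eigenvalue is simple, $F$ extends to a jointly continuous function of $(z,P)$ near $(0,P_0)$. At that point $F+F^*=I$, because $\re(1-\omega)^{-1}=1/2$ for every $\omega\ne1$ of modulus one. So, for $z$ in a fixed small disc and $\varepsilon$ small, $F$ is bounded and $F+F^*\ge I/2$. The compression of $F(z)$ to $\W^\perp$ then has an inverse $B(z)$, with $\|B\|\le4$ and $\re v^*Bv\ge c_1\|v\|^2$ for some $c_1>0$ depending only on $P_0$.

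Put $\phi(z):=(Qy)^*B(z)Qx$, so that $|\phi|\le8\varepsilon$. For small $\varepsilon$, Brouwer's theorem gives a point of the disc with $z=-\phi/(1-\phi/2)$. We claim that $\re\phi\ge-2\sigma$ there.

This is clear if $\phi=0$. Otherwise $z\ne0$ and $1+(1/z-1/2)\phi=0$. Hence the nonzero vector $v:=(I-\zeta P)^{-1}BQx$ satisfies $Qv=0$. Since $(I-\zeta P)v\perp\W$, we get $v=\zeta\Pi_\W Pv$, and so $|\zeta|\ge1$. This means that
$$\frac{|1+\phi/2|}{|1-\phi/2|}=|1-z|\ge1-\sigma .$$
Squaring gives $\re\phi\ge-\sigma|1-\phi/2|^2\ge-2\sigma$, as claimed.

Finally, writing $Qy=Q(x+y)-Qx$, we obtain
$$-2\sigma\le\re\phi\le4\|Qx\|\|Q(x+y)\|-c_1\|Qx\|^2,$$
which implies the statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{single}]
Let $M:=\lfloor\sqrt N/2\rfloor$ and $k:=\min\{\lfloor K/2\rfloor,\lfloor M/4\rfloor\}$. The mean of Euler's function $\varphi$ on $(M,2M]$ is asymptotic to $9M/\pi^2$. So this interval contains $n\ge M/4$ integers $q_1,\dots,q_n$ with $\varphi(q_j)\ge M/2$. Let $P_0$ be the permutation matrix with cycles of these lengths, the remaining states being absorbing. There are at least $N/2$ of the latter. No $q_j$ divides another, so every primitive $q_j$-th root of unity is a simple eigenvalue of $P_0$.

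For each $j$, choose $k$ of these roots in the upper half-plane, and distribute them among $k$ threads. Each thread has one eigenvalue $\lambda_j$, with a unit eigenvector $f_j$, on each cycle. We omit the index of the thread.

Take $\tau>0$ small; the constants below may depend on $N$ but not on $\tau$. Put $\eta_j:=\tau^{5^{n-j}}$ and $\lambda_j':=(1-\eta_j^4)\lambda_j$. Define
$$u_n=x_n:=f_n,\qquad u_j:=f_j+\eta_ju_{j+1},\qquad x_j:=f_j+2\eta_ju_{j+1}\quad(j<n).$$
Let $D$ be the linear map on the span of the thread such that $Dx_j=\lambda_j'x_j$. Then $Df_j=\lambda_j'f_j+b_j$, where $b_j\in\operatorname{span}\{f_i:i>j\}$ has norm $O(\eta_j)$.

We build $P$ from $P_0$ in four steps. First, multiply the block of cycle $j$ by $1-\eta_j^4$. Second, add $2\re\sum_jb_jf_j^*$ for each thread, the real part being taken entrywise. Third, for $i>j$, add a constant of order $\eta_j$ to all entries from cycle $i$ to cycle $j$, so that they become nonnegative. The rows of cycle $i$ now have a common sum, which is smaller than one because $\eta_j\le\eta_i^5$ for $j<i$. Fourth, send the missing mass to an absorbing state.

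The matrix $P$ is stochastic and tends to $P_0$ as $\tau\to0$. The Fourier vectors of a cycle are orthogonal, so the span of each thread is invariant under both $P$ and $P^*$, and $P$ acts on it as $D$. Thus $x_j$ is a right eigenvector for $\lambda_j'$. By triangularity, the left eigenvector with $y_j^*x_j=1$ has the form
$$y_j=f_j+\sum_{i<j}c_{ij}f_i,\qquad c_{ij}\to0\ \text{ as }\tau\to0 .$$

Let $\U$ be spanned by the real and imaginary parts of the $k$ vectors $u_1$. Suppose that $\W\supseteq\U$ and $\rho(\Pi_\W P)\le1$. In each thread, we prove by induction that
$$a_j:=\|Qu_j\|+\sum_{i<j}\|Qf_i\|\le\eta_j^2 .$$
We have $a_1=0$. Assume the bound for some $j<n$. Then $\|Qx_j\|=O(\eta_j)$. Also $\|Q(x_j+y_j)\|\le2a_j$, because $x_j+f_j=2u_j$. Proposition \ref{local}, with $\sigma=\eta_j^4$, improves the first estimate to $\|Qx_j\|=O(\eta_j^2)$. Now
$$u_{j+1}=(x_j-u_j)/\eta_j,\qquad f_j=2u_j-x_j .$$
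Hence $a_{j+1}=O(\eta_j)=O(\eta_{j+1}^5)$, which is at most $\eta_{j+1}^2$ for small $\tau$.

So $a_n\le\tau^2$, and each of the $kn$ orthonormal vectors $f_j$ is within $\tau^2$ of $\W$. For small $\tau$, this forces $\dim\W\ge kn\ge c_0\min\{N,K\sqrt N\}$.
\end{proof}

The bound has the right order for $K\ge\sqrt N$, where it is proportional to $N$. For smaller $K$ we have no matching upper bound.

\end{document}
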